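# The Price of Reuse: Cache–Query Trade-offs for Equivariant Path Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph–path model can encode its graph once and consult a cache for each path, or it can mark the path and run again. We determine how much per-query computation a cache can save. The encoder may be any equivariant function, cache cells have unlimited precision, and the reader may be any equivariant network with arbitrary aggregation functions. For every rooted pattern task on $n$-vertex graphs, we find the optimal trade-off between cache size and reader size, up to polylogarithmic factors. It is given by a variant of treewidth in which parts with a small boundary are precomputed. The lower bound survives vertex identifiers, provided each identifier is shared by a suitable constant number of vertices. Under full equivariance, it also survives input-dependent sparse execution. Consequently, marking cannot be amortized: matching marked 2-FWL on paths with $k$ positions requires $n^{k-o(1)}$ cells or $n^{3-o(1)}$ operations per query. For graphs with $m$ edges, we prove lower and upper bounds that differ only in ranging over linear or general polymatroids. They coincide for common neighbors and for three-step routes.

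## 1 Introduction

Routing networks and splicing graphs receive many path queries each, so work that does not depend on the path should be done once. Guichaoua and Laine (2026) compare three ways to organize this work. *Selection* reads cached states for pairs of path vertices. *Joint reading* also scans the relations between the path and every other vertex. *Marking* labels the path and encodes the graph again. They prove that each is strictly more discriminating than the previous one on the stable colors of two-dimensional folklore Weisfeiler–Leman refinement (2-FWL). They close by asking how a task should guide the choice of graph representation and path processor under a fixed budget.

Their separations fix the encoder. A stronger encoder, a larger cache or a different reader might remove them. We therefore ask three questions without fixing an architecture. Given a task and a number of cache cells, how small can the reader be? Are selection and joint reading the right interfaces for their budgets? Can any cache make marking cheaper?

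**Expressivity and marking.** Marking the query is known as the labeling trick (Zhang et al., 2021). The power of a fixed refinement scheme can be measured by the homomorphism counts it determines (Roberson, 2022; Neuen, 2024; Zhang et al., 2024). These analyses combine the parity gadgets of Cai, Fürer and Immerman (1992) with pursuit games, following Dawar and Richerby (2007). We use the same gadgets against all architectures of a given size.

**Symmetric circuits.** Anderson and Dawar (2017) showed that each gate of a small symmetric circuit is supported by a few vertices. Dawar, Pago and Seppelt (2025) related such circuits to the treewidth of homomorphism polynomials. These results assume symmetry under one or two full symmetric groups and allow no preprocessing. He and Rossman (2023) study formulas invariant under powers of a simple group. Our first lower bound needs only permutations inside blocks of constant size, which lets it apply to sparse graphs.

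**Space–time trade-offs for queries.** Zhao, Deep and Koutris (2023) give general upper bounds for conjunctive queries with access patterns, building on submodular width (Marx, 2013; Abo Khamis, Ngo and Suciu, 2017). Lower bounds in that setting usually rest on conjectures (Goldstein et al., 2017). Without preprocessing, tight bounds are known for monotone and semiring circuits (Komarath, Pandey and Rahul, 2022; Fan, Koutris and Zhao, 2024). Those models restrict the operations, so they do not cover neural networks.

**Contributions.**

1. **A lower bound for arbitrary equivariant caches.** We prove an unconditional trade-off between cache size and reader size, with no restriction on encoding time, precision or gate functions (Theorem 1).
2. **The exact trade-off on $n$-vertex graphs.** The bound matches dynamic programming for every pattern task and every linear combination of rooted homomorphism counts (Theorems 2 and 3). Selection and joint reading are universal for their budgets, and marking cannot be amortized (Corollary 4).
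3. **Sparse graphs.** We bound the trade-off for every pattern on graphs with $m$ edges (Theorem 5) and determine it for two basic tasks (Proposition 6). We do not prove that the sparse bounds always meet.

## 2 Pattern Tasks and Cache–Reader Systems

**Graphs and path queries.** A *topology* is a finite simple graph $H$. An input assigns features $y_{ii'}$ to each ordered edge $(i,i')$ of $H$, and we write $Y$ for this assignment. The complete topology $K_n$ gives the usual dense setting, in which adjacency is a feature. A query is a tuple $P=(p_1,\dots,p_k)$ of vertices.

**Pattern tasks.** A *pattern* is a simple graph $F=(V_F,E_F)$ with distinct roots $r_1,\dots,r_k$ and a fixed orientation of each edge. Write $R$ for the set of roots, $U=V_F\setminus R$ and $d=|V_F|$. We assume that no vertex of $U$ is isolated. Constants may depend on $F$.

Features have one channel $y^e$ per edge $e\in E_F$. They take values in a commutative semiring in which no nonempty sum of ones is zero. The task is

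$$
f_F(Y,P)=\bigoplus_{\substack{\varphi:F\to H\\ \varphi(r_j)=p_j}}\ \bigotimes_{e=(u,v)\in E_F}y^e_{\varphi(u)\varphi(v)},
$$

where $\varphi$ ranges over homomorphisms. The semirings $(+,\times)$, $(\vee,\wedge)$ and $(\min,+)$ give weighted counts, existence and cheapest matches. The last two are *idempotent*, meaning that $a\oplus a=a$.

**Cache–reader systems.** A *system* for $H$ consists of a finite set $\Omega$ of cells, an encoder that assigns a value $c_\omega(Y)$ to each cell, and one reader for each query. The encoder is an arbitrary function, and values lie in arbitrary sets.

A *reader* is a finite directed acyclic graph of gates and labeled wires, with one output gate. An input gate is labeled by a cell or an ordered edge and returns its content. Every other gate applies its own arbitrary function to the multiset of pairs (wire label, value) on its incoming wires. The wiring may depend on $H$ and $P$ at no cost.

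**Equivariance.** Let $\mathcal G$ be a group of automorphisms of $H$, acting by $(\gamma Y)_{\gamma i,\gamma i'}=y_{ii'}$. A system is *$\mathcal G$-equivariant* if two conditions hold.

- The group $\mathcal G$ acts on $\Omega$, and $c_{\gamma\omega}(\gamma Y)=c_\omega(Y)$.
- The stabilizer of each $P$ acts on the reader of $P$. It preserves incidence, wire labels, gate functions and the output gate, and it moves input gates as it moves their labels.

By induction, gate $\gamma g$ then takes on $\gamma Y$ the value that $g$ takes on $Y$.

A system is *fully equivariant* if $\mathcal G=\operatorname{Aut}(H)$. Given disjoint vertex blocks, it is *block-equivariant* if $\mathcal G$ contains all permutations inside the blocks. A block-equivariant system may use a distinct identifier for every block.

**Static and dynamic cost.** Let $S=|\Omega|$, and let $T$ be the largest number of gates and wires in a reader. The *total size* is $\Lambda=S+T+2$. At fixed $k$ and depth, selection has $S=O(n^2)$ and $T=O(1)$. Joint reading has $S=O(n^2)$ and $T=O(n)$. Marking with triangular attention has $S=0$ and $T=O(n^3)$.

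A sparse implementation materializes only part of such a system. To model this, designate one value as *blank*, and call a wire *pooled* if another wire with the same label enters the same gate. The *load* of an input is its number of nonblank cells. The *work* of a query is its number of nonblank pooled wires. These dynamic costs charge nothing for absent hash-table entries or skipped messages.

**Splits.** Two vertex sets of $F$ are *separated* if they are disjoint and no edge joins them. For $C\subseteq U$, the boundary $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$, including roots.

A *split* of $F$ consists of pairwise separated, nonempty connected sets $C\subseteq U$, called its *parts*, and a tree decomposition of the graph induced on the rest of $U$. For every part $C$, some bag must contain $N(C)\setminus R$. A split may have no parts, and bags may be empty. The parts will be precomputed, and the bags will be processed at query time.

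For a set function $h$ on $V_F$, put $h(B\mid R)=h(B\cup R)-h(R)$. An *$(s,t)$-split for $h$* satisfies

$$
h(N(C))\le s\ \text{ for every part }C,\qquad h(B\mid R)\le t\ \text{ for every bag }B.
$$

The *cached width* $w_s(F)$ is the least integer $t$ for which $F$ has an $(s,t)$-split for $h(X)=|X|$.

## 3 Optimal Trade-offs for Reusable Encodings

### 3.1 A general lower bound

A *linear model* of $F$ assigns a finite-dimensional $\mathbb F_q$-vector space to each vertex and a homogeneous linear constraint to each edge. Let $W$ be the space of solutions $x=(x_v)_{v\in V_F}$. The *rank function* $h(X)$ is the dimension of the projection of $W$ to the coordinates in $X$.

Fix $M\ge 2^d+4$ and $Q=q^\ell$. The topology $H_Q$ has one block of $M$ vertices for each distinct pair $(v,x_v)$ with $x\in W^\ell$. We call $v$ the *type* of this block. For every $x\in W^\ell$ and $uv\in E_F$, the blocks $(u,x_u)$ and $(v,x_v)$ are completely joined. Thus $H_Q$ has $M\sum_v Q^{h(v)}$ vertices and $M^2\sum_{uv}Q^{h(uv)}$ edges.

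**Theorem 1 (Lower bound for arbitrary caches).** *Let $s\ge-1$ and $t\ge0$ be integers such that $F$ has no $(s,t)$-split for $h$. Let a system compute $f_F$ on a topology containing $H_Q$, and put $\lambda=2(8\log_2\Lambda)^d$.*

*(a) If the system is block-equivariant, then $S\ge Q^{s+1}/\lambda$ or $T\ge Q^{t+1}/\lambda$.*

*(b) If the topology is complete and the system is fully equivariant, then some input supported on $H_Q$ has load at least $Q^{s+1}/\lambda$, or a query with work at least $Q^{t+1}/\lambda$.*

*Proof sketch.* Each cell or gate is fixed by the even permutations inside all but $O(\log\Lambda)$ blocks. For (a), we plant a parity gadget on a random copy of $F$. If the system is small, no cell or wire singles out a high-rank set of planted blocks. For (b), we plant the gadget on all copies. A cell or wire that singles out a high-rank set then has many translates, so it must stay blank.

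Since no split exists, a duality theorem gives a consistent region in which to hide a parity twist. An induction through the reader shows that the output ignores this twist. Full proofs are in Appendices A and B. ∎

The proof produces two inputs with identical outputs, one with a match and one without. Approximation therefore does not help. The case $s=-1$ covers networks without a cache. For example, block-equivariant triangle detection needs size $n^{3-o(1)}$.

### 3.2 The exact trade-off on $n$-vertex graphs

**Theorem 2 (Cached width determines the trade-off).** *Fix a pattern $F$ and an integer $s\ge0$, and put $w=w_s(F)$. There are constants $M$ and $c>0$ such that the following hold on $K_n$ for large $n$.*

*(a) A fully equivariant system computes $f_F$ with $S=O(n^s)$ and $T=O(n^w)$.*

*(b) If the vertices are partitioned into blocks of size $M$, every block-equivariant system for $f_F$ satisfies*

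$$
S\ge c\,n^{s+1}/\log^d n\qquad\text{or}\qquad T\ge c\,n^{w}/\log^d n.
$$

*(c) Fully equivariant systems for $f_F$ of total size $2^{n^{o(1)}}$ have worst-case load at least $n^{s+1-o(1)}$ or worst-case work at least $n^{w-o(1)}$.*

The trade-off is thus a staircase. Increasing the cache from $O(n^s)$ to $n^{s+1-\varepsilon}$ cells does not improve the reader exponent. The system in (a) stores one semiring element per cell and uses only semiring operations, so unlimited precision and arbitrary gates gain at most polylogarithmic factors.

Separate feature channels are not needed. Write $\hom(F;G,P)$ for the number of homomorphisms from $F$ to a simple graph $G$ that send the roots to $P$.

**Theorem 3 (Motif counts).** *Let $f=\sum_i a_i\hom(F_i;\cdot)$, where the $F_i$ are finitely many pairwise non-isomorphic patterns with $k$ roots and all $a_i\ne0$. Theorem 2 holds for $f$, with adjacency as the only feature, $w=\max_i w_s(F_i)$ and $d=\max_i|V_{F_i}|$.*

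By Möbius inversion, this covers rooted subgraph and induced-subgraph counts of patterns at queries with distinct vertices.

*Proof sketch for both theorems.* The upper bounds are dynamic programming along a split. The lower bounds apply Theorem 1 to $h(X)=|X|$. For motif counts, a product with a fixed graph prevents cancellation between patterns. Details are in Appendices C and D. ∎

### 3.3 Selection, joint reading, and marking

**Corollary 4 (The three interfaces).** *Fix $k\ge1$ and $\varepsilon>0$, and consider fully equivariant systems on $K_n$ for large $n$.*

*(a) If $f_F$ is computable with $S\le n^{3-\varepsilon}$ and $T\le n^{1-\varepsilon}$, it is computable by selection from an equivariant pair cache with $O(1)$ scalars per pair.*

*(b) If $f_F$ is computable with $S\le n^{3-\varepsilon}$ and $T\le n^{2-\varepsilon}$, it is computable by joint reading of such a cache.*

*(c) Every system with $S\le n^{k-\varepsilon}$ and $T\le n^{3-\varepsilon}$ returns the same output on two graph–path inputs that marked 2-FWL distinguishes. Both queries are simple paths.*

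The pair cache in (a) and (b) is adapted to the task and need not be computable by 2-FWL. Part (c) shows that a polynomial saving over marking requires a cache nearly as large as the table of all $n^k$ answers.

### 3.4 Sparse graphs

For $\sigma,\tau\ge0$, call $(\sigma,\tau)$ *feasible* if every topology with at most $m$ vertices and $m$ edges has a fully equivariant system for $f_F$ with $S\le m^{\sigma+o(1)}$ and $T\le m^{\tau+o(1)}$.

A *polymatroid* is a monotone submodular set function with $h(\emptyset)=0$. It is *normalized* if $h\le1$ on the vertices and edges of $F$. We call it *linear* if it is a positive multiple of the rank function of a linear model.

**Theorem 5 (Sparse trade-offs).**

*(a) If every normalized polymatroid has a $(\sigma,\tau)$-split, then $(\sigma,\tau)$ is feasible over every idempotent semiring.*

*(b) If some normalized linear polymatroid has no $(\sigma,\tau)$-split, then $(\sigma,\tau)$ is infeasible. Moreover, fully equivariant systems on $K_m$ of total size $2^{m^{o(1)}}$ cannot have load $m^{\sigma+o(1)}$ and work $m^{\tau+o(1)}$ on all inputs with at most $m$ nonzero edges.*

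*Proof sketch.* For (a), the frequencies of the restrictions of a typical homomorphism define an approximate polymatroid. Storing frequent restrictions covers half of the remaining homomorphisms, and we repeat. Part (b) rescales Theorem 1. See Appendices C and D. ∎

Part (a) bounds the size of the reader. It does not bound the time needed to construct its wiring.

### 3.5 Sharpness of the sparse bounds

The *common-neighbor pattern* joins one vertex to all $k\ge1$ roots. The *three-step route* is a path with three edges whose ends are the roots.

**Proposition 6 (Two exact frontiers).** *Over an idempotent semiring, the feasible pairs are exactly the following.*

| Pattern | Feasible $(\sigma,\tau)$ |
|---|---|
| Common neighbor of $k$ vertices | $\sigma+k\tau\ge k$ |
| Three-step route | $\tau\ge1$, or both $2\sigma+3\tau\ge4$ and $2\sigma+\tau\ge3$ |

*The lower bounds also hold for counting, and for dynamic cost in the sense of Theorem 5(b).*

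For $k=2$, the first row is the trade-off $ST^2\ge m^{2-o(1)}$ of the strong set disjointness conjecture (Goldstein et al., 2017). Here it holds unconditionally for equivariant systems.

## 4 Conclusion and Open Questions

On $n$-vertex graphs, the optimal equivariant use of a cache is to precompute the parts of a pattern that have small boundaries and process the rest along a tree decomposition. Cached width therefore says which cache order and which reader a pattern task requires.

Some symmetry assumption is necessary in this model, since with unique identifiers one unrestricted cell can hold the whole input. Our results say nothing about unrestricted data structures or independent random vertex features. They also concern worst-case computation rather than learning.

Two questions remain. Can the linear polymatroids of Theorem 5(b) be replaced by all entropy functions? Does Theorem 5(a) extend to exact counting?

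## Appendix A. Duality for Splits

We extend the treewidth duality of Seymour and Thomas (1993). The outline follows Bellenbaum and Diestel (2002) and Mazoit (2013). The additional point is that one uncrossing controls both the conditional rank of bags and the unconditional rank of boundaries.

Fix a linear model and thresholds $s$ and $t\ge0$. Call $B\subseteq U$ *light* if $h(B\mid R)\le t$, and *heavy* otherwise. Subsets of light sets are light. A split is light if all its bags are light. Call $C\subseteq U$ *cacheable* if $h(N(C))\le s$.

### A.1 Rank identities

Let $W_A$ consist of the solutions that vanish outside $A$, and put $\rho(A)=\dim W_A$. By rank–nullity,

$$
h(X)=\rho(V_F)-\rho(V_F\setminus X),\qquad h(B\mid R)=\rho(U)-\rho(U\setminus B). \tag{1}
$$

Since $W_{A\cap A'}=W_A\cap W_{A'}$ and $W_{A\cup A'}\supseteq W_A+W_{A'}$,

$$
\rho(A\cap A')+\rho(A\cup A')\ge\rho(A)+\rho(A'). \tag{2}
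$$

Suppose that $A$ and $A'$ are separated and $x\in W_{A\cup A'}$. Setting $x$ to zero on $A'$ gives another solution, because every edge sees either its old values or two zeros. Hence

$$
\rho(A\cup A')=\rho(A)+\rho(A')\quad\text{for separated }A,A'. \tag{3}
$$

### A.2 Gluing two splits

For nonempty connected subsets of $U$, write $D\preceq C$ if $D\subseteq C$ and $h(N(D))\le h(N(C))$. This is a partial order.

**Lemma A.1 (Gluing).** *Let $\mathcal D$ and $\mathcal D'$ be light splits with separated parts $A$ and $A'$, respectively. There is a light split in which every part is $\preceq$ some part of $\mathcal D$ other than $A$, or some part of $\mathcal D'$ other than $A'$.*

*Proof.* Among separated sets $L,L'\subseteq U$ with $A\subseteq L$ and $A'\subseteq L'$, maximize $\rho(L)+\rho(L')$. Put $Z=U\setminus(L\cup L')$.

**Uncrossing.** Let $I\subseteq U$ and $O\subseteq V_F$ be separated, with $A\subseteq O$. The pair $(O\cap L,\ I\cup L')$ is a candidate in the maximization, so $\rho(O\cap L)+\rho(I\cup L')\le\rho(L)+\rho(L')$. Applying (2) twice gives

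$$
\rho(I\cap L')+\rho(O\cup L)\ge\rho(I)+\rho(O). \tag{4}
$$

The sets $I\cap L'$ and $O\cup L$ are again separated.

**Bags.** For each part $C$ of $\mathcal D$, attach a new leaf $x_C$ with bag $N(C)\setminus R$ to a node whose bag contains this set. Root the tree at $x_A$.

For a node $x$ with bag $B_x$, let $I_x$ consist of the vertices outside $B_x$ that lie in a bag of the subtree at $x$, or in a part $C\ne A$ whose leaf is in that subtree. Put $O_x=U\setminus(I_x\cup B_x)$. By the separation property of tree decompositions, $I_x$ and $O_x$ are separated. Also $A\subseteq O_x$, with equality at the root. Define

$$
B'_x=(B_x\cap L')\cup(Z\setminus O_x)=U\setminus\bigl((I_x\cap L')\cup O_x\cup L\bigr).
$$

Equations (1), (3) and (4) give $h(B'_x\mid R)\le h(B_x\mid R)$, so $B'_x$ is light.

These bags form a tree decomposition of the graph induced on $L'\cup Z$ minus the sets $C\cap L'$, where $C\ne A$ ranges over the parts. A remaining vertex of $L'$ occurs at the same nodes as before. A vertex of $Z$ occurs at the root, and its set of nodes is closed under taking parents. Edges within $Z$ lie in the root bag. Edges with no end in an old part stay in their old bags. Any other edge joins $Z\cap C$ to $N(C)\cap L'$ for some part $C$, and lies in $B'_{x_C}$.

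**Parts.** For $C\ne A$ we have $I_{x_C}=C$, so $B'_{x_C}$ contains $N(C\cap L')\setminus R$. Apply (4) with $I=C$ and $O=V_F\setminus(C\cup N(C))$. The boundary of $C\cap L'$ avoids $O\cup L$, so

$$
h(N(C\cap L'))\le\rho(V_F)-\rho(C\cap L')-\rho(O\cup L)\le\rho(V_F)-\rho(C)-\rho(O)=h(N(C)).
$$

Take the components of the sets $C\cap L'$ as new parts. Each has its boundary inside $N(C\cap L')$, so it is $\preceq C$.

The symmetric construction turns $\mathcal D'$ into a decomposition of the side $L\cup Z$. Both root bags contain $Z$, and $L$ and $L'$ are separated. Joining the two roots gives the required split. ∎

### A.3 Havens

A *haven* assigns to every light set $B$ a non-cacheable component $\beta(B)$ of $F[U\setminus B]$, such that $\beta(B')\subseteq\beta(B)$ whenever $B\subseteq B'$ are light.

**Proposition A.2 (Duality).** *If $F$ has no $(s,t)$-split, it has a haven.*

*Proof.* The non-cacheable nonempty connected subsets of $U$ form a family that is upward closed under $\preceq$. By hypothesis, it contains a part of every light split. Choose a minimal subfamily $\mathcal B$ with these two properties.

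Suppose that two members of $\mathcal B$ are separated. Then two $\preceq$-minimal members $A$ and $A'$ are separated. The family $\mathcal B\setminus\{A\}$ is still upward closed, so some light split has $A$ as its only part in $\mathcal B$. The same holds for $A'$. Lemma A.1 and upward closure now give a light split with no part in $\mathcal B$, a contradiction.

For light $B$, the components of $F[U\setminus B]$ are the parts of a light split with the single bag $B$. Exactly one of them belongs to $\mathcal B$, and we call it $\beta(B)$. If $B\subseteq B'$, then $\beta(B')$ is a connected subset of $U\setminus B$ that is not separated from the component $\beta(B)$. It is therefore contained in $\beta(B)$. ∎

## Appendix B. Proof of the General Lower Bound

Fix a haven $\beta$ from Proposition A.2. For each block $b$ of $H_Q$, let $\Gamma_b$ be its alternating group. Put $\Gamma=\prod_b\Gamma_b$, and let $\Gamma^U$ be the product over blocks whose type lies in $U$.

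### B.1 Small supports

When a product of groups $\Gamma_b$ acts on a set, the *support* of an element is the set of blocks $b$ such that $\Gamma_b$ does not fix it. Supports are constant on orbits, because each factor is normal.

**Lemma B.1 (Support bound).** *If the set has at most $\Lambda$ elements, every support has at most $2\log_2\Lambda$ blocks.*

*Proof.* Let $\Delta$ be the stabilizer of an element, and order the blocks. Let $\Delta_b\le\Gamma_b$ be the projection to block $b$ of those members of $\Delta$ that are trivial on all earlier blocks. Then $|\Delta|=\prod_b|\Delta_b|$. Since $\Delta$ has index at most $\Lambda$, we have $\Delta_b=\Gamma_b$ for all but at most $\log_2\Lambda$ blocks. The same holds for the reverse order.

Suppose that $b$ is exceptional for neither order, and let $a,a'\in\Gamma_b$. Lift $a$ to a member of $\Delta$ that is trivial before $b$, and $a'$ to one that is trivial after $b$. Their commutator equals $[a,a']$ on $b$ and is trivial elsewhere. Commutators generate $\Gamma_b$ because $M\ge5$. Hence $\Gamma_b\le\Delta$. ∎

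### B.2 Twisted inputs

For $v\in V_F$, let $D_v\subseteq\mathbb F_2^{E_F}$ consist of the vectors supported on the edges at $v$, required to have even weight when $v\in U$. Label some vertices of every block of type $v$ by the elements of $D_v$. At least two spare vertices remain in each block.

A *planting* $\Pi$ is either a singleton $\{x\}\subseteq W^\ell$ or all of $W^\ell$. The *planted blocks* are the blocks $(v,x_v)$ with $x\in\Pi$.

For $z\in\mathbb F_2^{E_F}$, define $Y^z$ as follows. For $x\in\Pi$ and $e=(u,v)\in E_F$, channel $e$ of the pair $\bigl((u,x_u,\alpha),(v,x_v,\alpha')\bigr)$ is one if

$$
\alpha(e)+\alpha'(e)=z(e). \tag{5}
$$

All other features are zero. The query is $p_j=(r_j,x_{r_j},0)$, where $x$ is the planted vector in the first case and $x=0$ in the second. Two properties follow.

**(P1)** For $v\in V_F$ and $\delta\in D_v$, some $\gamma\in\Gamma$ that moves only planted blocks of type $v$ satisfies $\gamma Y^z=Y^{z+\delta}$ for all $z$. To obtain it, add $\delta$ to the labels in each such block, and swap two spare vertices if this permutation is odd.

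**(P2)** The features of a pair depend on $z$ only if its ends lie in planted blocks of adjacent types $u$ and $v$. In that case they depend only on $z(uv)$.

**Lemma B.2 (The twist changes the answer).** *We have $f_F(Y^0,P)\ne0$, and $f_F(Y^{\mathbf 1_e},P)=0$ for every edge $e$.*

*Proof.* Every term is zero or one. A nonzero term chooses labels $\alpha_v\in D_v$ that vanish at the roots and satisfy (5) on all edges. For $z=0$, the zero labels give such a term. For $z=\mathbf 1_e$, sum (5) over all edges. The left side is zero because every $\alpha_v$ has even weight, and the right side is one. ∎

### B.3 Hiding the twist

Take supports of cells with respect to $\Gamma$. Take supports of gates in the reader of $P$ with respect to $\Gamma^U$, which fixes $P$. The *trace* of a cell or gate is the set of types of planted blocks in its support. The trace of a wire is the union of the traces of its ends.

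**Lemma B.3 (Indistinguishability).** *Assume that:*

*(i) every cell whose trace $X$ has $h(X)>s$ takes the same value on all $Y^z$;*

*(ii) every wire with a heavy trace that enters a gate with a light trace carries the same value on all $Y^z$.*

*Then the outputs on $(Y^0,P)$ and $(Y^{\mathbf 1_e},P)$ agree for every edge $e$ meeting $\beta(\emptyset)$.*

*Proof.* Call a function of $z$ *$v$-invariant* if adding an element of $D_v$ never changes it. By (P1), the value of a cell is $v$-invariant for every $v$ outside its trace. The same holds for gates when $v\in U$.

For nonempty connected $C\subseteq U$, let $E(C)$ be the nonempty set of edges meeting $C$. If distinct edges $e,e'$ share a vertex $v\in C$, then $\mathbf 1_e+\mathbf 1_{e'}\in D_v$. Connectivity gives the following rule.

> (∗) A function that is $v$-invariant for all $v\in C$ and ignores one coordinate in $E(C)$ ignores every coordinate in $E(C)$.

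We show by induction through the reader that a gate $g$ with light trace $B$ ignores $E(\beta(B))$.

**Feature gates.** By (P2), the gate depends on at most one coordinate $z(uv)$. Each of $u,v$ is a root or belongs to $B$, because $\Gamma_b$ moves every vertex of $b$. Hence $uv\notin E(\beta(B))$.

**Cache gates.** Let $X$ be the trace of the cell. By (i), we may assume $h(X)\le s$. A group that fixes $g$ fixes its label, so $X\setminus R\subseteq B$. Put $C=\beta(X\setminus R)$, which contains $\beta(B)$.

All non-root neighbors of $C$ lie in $X$. Since $C$ is not cacheable, $N(C)\not\subseteq X$, so some root $r\notin X$ is adjacent to $C$. The cell is $r$-invariant, and $D_r$ has no parity restriction. The cell therefore ignores all edges at $r$, one of which lies in $E(C)$. It is also $v$-invariant for every $v\in C$, so (∗) applies.

**Other gates.** For $B'\subseteq U$, let $\Phi_{B'}(z)$ be the multiset of labels and values on those incoming wires whose tail has trace $B'$. If $B\cup B'$ is heavy, this multiset is constant by (ii).

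Suppose that $B\cup B'$ is light. For $v\in\beta(B)$, the permutations in (P1) fix $g$ and permute these wires, because they preserve supports. Thus $\Phi_{B'}$ is $v$-invariant. By induction, each of its entries ignores $E(\beta(B'))$. Since $\beta(B\cup B')\subseteq\beta(B)\cap\beta(B')$, the multiset ignores some coordinate in $E(\beta(B))$. By (∗), it ignores all of them. The value of $g$ is determined by the multisets $\Phi_{B'}$, which completes the induction.

The output gate is fixed by $\Gamma^U$, so its trace is empty. ∎

### B.4 Proof of Theorem 1

By Lemma B.1, the support of a cell, or the union of the supports of the ends of a wire, has at most $\mu=4\log_2\Lambda$ blocks. For any $X\subseteq V_F$, it contains at most $\mu^d$ choices of one block for each type in $X$. Note that $\lambda=2\cdot2^d\mu^d$.

**Part (a).** Suppose that both bounds fail. Choose $x\in W^\ell$ uniformly and plant $\Pi=\{x\}$. Random planting is a familiar device in circuit complexity (Rossman, 2008).

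The restriction $x_X$ is uniform on $Q^{h(X)}$ values. A fixed cell therefore has a trace of rank greater than $s$ with probability at most $2^d\mu^dQ^{-s-1}$. The probability that some cell has such a trace is less than $1/2$.

Now condition on $x_R$, which fixes $P$ and its reader. The restriction $x_B$ is uniform on $Q^{h(B\mid R)}$ values. A fixed wire has a heavy trace with probability at most $2^d\mu^dQ^{-t-1}$. The probability that some wire has a heavy trace is also less than $1/2$.

For some $x$, neither event occurs. Both hypotheses of Lemma B.3 then hold vacuously, and its conclusion contradicts Lemma B.2.

**Part (b).** Suppose that both bounds fail on every input supported on $H_Q$. Plant $\Pi=W^\ell$. Each $x'\in W^\ell$ defines a vertex permutation that sends the block $(v,x_v)$ to $(v,x_v+x'_v)$ and preserves labels. This translation fixes every $Y^z$ and carries the support of a cell to the support of its image.

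Let a cell have trace $X$, and choose in its support one block of each type in $X$. This choice has $Q^{h(X)}$ translates, and any one support contains at most $\mu^d$ of them. The cell thus has at least $Q^{h(X)}/\mu^d$ translates, all with the same value. If $h(X)>s$, the load bound forces it to be blank on every $Y^z$. This gives (i).

Let a wire with heavy trace $B$ enter a gate $g$ with light trace. If the wire were not pooled, every group fixing $g$ would fix its tail, and $B$ would be light. So it is pooled. Translations in $(W_U)^\ell$ fix $P$, act on its reader, and have $Q^{h(B\mid R)}$ restrictions to $B$. As above, the wire has at least $Q^{t+1}/\mu^d$ translates, all pooled and carrying the same value. The work bound forces it to be blank on every $Y^z$. This gives (ii), and Lemmas B.2 and B.3 again conflict. ∎

## Appendix C. Upper Bounds

### C.1 Dynamic programming along a split

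A *key* is a map from a subset of $V_F$ to $V(H)$. Let $\mathcal S$ be a set of keys, and let $\mathcal T_P$ be a set of keys for each query. A split *covers* a homomorphism $\varphi$ with root tuple $P$ if $\varphi|_{N(C)}\in\mathcal S$ for every part and $\varphi|_B\in\mathcal T_P$ for every bag.

**Lemma C.1 (Evaluation).** *For a fixed split, a system with $O(|\mathcal S|)$ cells and readers of size $O(1+|\mathcal T_P|)$ sums the terms of $f_F$ over the covered homomorphisms. It is fully equivariant if the key sets are compatible with $\operatorname{Aut}(H)$.*

*Proof.* Give non-edges weight zero. For each part $C$ and each key in $\mathcal S$ with domain $N(C)$, create a cell. It stores the sum, over all extensions of the key to $C$, of the product of the features on the edges meeting $C$.

Assign each part to a bag containing its non-root boundary. Assign each edge that meets no part to a bag containing its non-root ends. Root the tree.

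For each bag and each key in $\mathcal T_P$ on that bag, create a product gate. It multiplies the assigned cells and features with one message from each child. That message is the sum of the child's gates whose keys agree with this key on the shared vertices. Create one sum gate for each such restriction of a child's key, and treat missing factors as zero. Finally, sum the gates at the root.

Distributivity gives correctness. Each key accounts for $O(1)$ gates and wires. All choices concern only $F$, so the construction commutes with automorphisms. ∎

### C.2 Proof of Theorem 5(a)

The argument is a pointwise version of the uniformization of Marx (2013). We may restrict attention to finitely many splits, by contracting tree edges whose bags are nested.

Let $\mathcal E$ be the set of homomorphisms $F\to H$ not yet covered by any split. For $\varphi\in\mathcal E$, let $\pi_X(\varphi)$ be the fraction of $\mathcal E$ that agrees with $\varphi$ on $X$. For uniform $\varphi\in\mathcal E$,

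$$
\mathbb E\left[\frac{\pi_X\,\pi_{X'}}{\pi_{X\cup X'}\,\pi_{X\cap X'}}\right]\le1.
$$

Indeed, this expectation is a partial sum of the distribution that makes the two restrictions independent given their overlap. Also $\mathbb E[1/\pi_X]$ counts the restrictions to $X$, so it is at most $2m$ for a vertex or an edge. By Markov's inequality, there is a constant $K$ such that, for at least half of $\mathcal E$, all the displayed ratios are at most $K$ and $1/\pi_X\le Km$ on all vertices and edges.

For such a $\varphi$, put $\epsilon=\log_mK$ and

$$
h(X)=\frac{-\log_m\pi_X+\epsilon\,|X|(2d-|X|)}{1+(4d+1)\epsilon}.
$$

The function $|X|(2d-|X|)$ is monotone and has submodularity slack $2|X\setminus X'|\,|X'\setminus X|$. Hence $h$ is a normalized polymatroid and has a $(\sigma,\tau)$-split. For a constant $c>0$, the parts and bags of this split satisfy

$$
\pi_{N(C)}\ge c\,m^{-\sigma},\qquad \pi_{B\cup R}/\pi_R\ge c\,m^{-\tau}.
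$$

Add to $\mathcal S$ all keys of frequency at least $c\,m^{-\sigma}$ in $\mathcal E$. For each root tuple $P$ occurring in $\mathcal E$, add to $\mathcal T_P$ all keys of conditional frequency at least $c\,m^{-\tau}$. This adds $O(m^\sigma)$ and $O(m^\tau)$ keys, respectively, and covers at least half of $\mathcal E$.

There are at most $m^d$ homomorphisms, so $O(\log m)$ rounds cover them all. Every round commutes with $\operatorname{Aut}(H)$. Apply Lemma C.1 to each split and add the outputs. Idempotence makes repeated coverage harmless. ∎

## Appendix D. Proofs of the Consequences

### D.1 Theorem 2

For (a), apply Lemma C.1 to an optimal split, using all keys on its boundaries and bags.

Parts (b) and (c) are trivial if $w=0$. Otherwise, assign $\mathbb F_2$ to each vertex and impose no constraints. Then $h(X)=|X|$, and there is no $(s,w-1)$-split. Choose a power of two $Q$ with $dMQ\le n<2dMQ$, place $H_Q$ in $K_n$ on the given blocks, and apply Theorem 1. If both bounds in (b) failed, we would have $\Lambda=n^{O(1)}$ and $\lambda=O(\log^dn)$, a contradiction for small $c$. In (c), $\lambda=n^{o(1)}$. ∎

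### D.2 Theorem 3

For the upper bound, compute the terms separately.

For the lower bound, assume $w\ge1$ and let $F$ be a pattern attaining $w$. Fix a haven for $h(X)=|X|$ and $t=w-1$, and an edge $e$ meeting $\beta(\emptyset)$. Let $G^z$ have vertices $(v,\alpha)$ with $\alpha\in D_v$, edges given by (5), and roots $(r_j,0)$. Put

$$
\Delta_i=\hom(F_i;G^0)-\hom(F_i;G^{\mathbf 1_e}).
$$

Following Roberson (2022), group the homomorphisms $F\to G^z$ by their projection to $F$. The lifts of a fixed projection solve a linear system whose coefficient matrix is independent of $z$ and which is homogeneous for $z=0$. Their number is therefore largest at $z=0$. By the argument of Lemma B.2, the identity has a lift for $z=0$ and none for $z=\mathbf 1_e$. Hence $\Delta_i>0$ when $F_i=F$.

The functions $\hom(F_i;\cdot)$ are linearly independent (Lovász, 2012). To see this with roots, order the simple graphs with $k$ distinct roots and at most $d$ vertices by vertex count, then by edge count. Every homomorphism is a quotient followed by an injective homomorphism. The matrix of homomorphism counts is therefore a product of two triangular matrices with positive diagonals.

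It follows that some rooted graph $J$ satisfies $\sum_i a_i\Delta_i\hom(F_i;J)\ne0$. Homomorphism counts are multiplicative under categorical products, so $f$ differs on $G^0\times J$ and $G^{\mathbf 1_e}\times J$. This use of products follows Curticapean, Dell and Marx (2017).

Repeat Appendix B with labels in $D_v\times V(J)$, with $M$ enlarged accordingly, and with adjacency taken from $G^z\times J$. The query uses the roots of this product. Properties (P1), (P2) and translation invariance persist. Isolated padding vertices change no count.

For a singleton planting, the two values of $f$ differ. For the full planting, each vertex is replaced by $Q$ copies, which multiplies the count of $F_i$ by $Q^{|V_{F_i}|-k}$. The difference is then a polynomial in $Q$ that is nonzero at $Q=1$, and hence for all large $Q$. These facts replace Lemma B.2. ∎

### D.3 Corollary 4

In (a), Theorem 2 gives $w_2(F)=0$. Every component of $F[U]$ then has at most two root neighbors, so $f_F$ is a product of cached values at pairs $(p_j,p_{j'})$.

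In (b), we have $w_2(F)\le1$. The uncached vertices of $U$ are pairwise nonadjacent, and each boundary contains at most one of them. Thus $f_F$ is a product of selected values and sums of the form $\bigoplus_i\bigotimes_j c^{\,j}(p_j,i)$, where the $c^{\,j}$ are cached pair channels. A joint reader computes these sums.

For (c), let $U$ be a triangle, join it completely to the roots, and add the edges $r_jr_{j+1}$. Every part has all $k$ roots in its boundary, so $w_{k-1}(F)=3$. The argument of Section D.2 needs no product for a single pattern. It gives two inputs with equal outputs, simple query paths and different values of $\hom(F;\cdot)$.

Marked 2-FWL determines this count. After one round, the color of a pair records whether each end is adjacent to all path positions. After two rounds, it records the number of triangles through the pair inside that common neighborhood. Two further rounds collect the sum over all pairs at any diagonal entry. ∎

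### D.4 Theorem 5(b)

Write the given polymatroid as $h/\theta$, where $h$ is a rank function. Put $s=\lfloor\theta\sigma\rfloor$ and $t=\lfloor\theta\tau\rfloor$. There is no $(s,t)$-split for $h$. By normalization, some $Q=\Theta(m^{1/\theta})$ gives $H_Q$ at most $m$ vertices and $m$ edges. Since $(s+1)/\theta>\sigma$ and $(t+1)/\theta>\tau$, both claims follow from Theorem 1. ∎

### D.5 Proposition 6

For the lower bounds, take independent coordinates with rational weights, each seen by a connected set of vertices. Let $h(X)$ be the total weight seen by $X$. This polymatroid is linear: clear denominators and require shared coordinates to agree along edges.

**Common neighbor.** Let $u$ be the non-root vertex. A split exists exactly when $h(R)\le\sigma$ or $h(u\mid R)\le\tau$. Normalization and submodularity give

$$
h(R)\le\sum_jh(r_j)\le k\bigl(1-h(u\mid R)\bigr),
$$

so $\sigma+k\tau\ge k$ suffices. Otherwise choose a rational $\eta\in(\tau,1-\sigma/k)$. Give $u$ a private coordinate of weight $\eta$, and each root one of weight $1-\eta$. Neither alternative holds.

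**Three-step route, upper bound.** Write the path as $a,u,v,b$, with roots $a$ and $b$. A split exists exactly when one of the following holds:

1. $h(ab)\le\sigma$;
2. $h(av)\le\sigma$ and $h(v\mid ab)\le\tau$;
3. $h(ub)\le\sigma$ and $h(u\mid ab)\le\tau$;
4. $h(uv\mid ab)\le\tau$.

Suppose that all four fail. Then $\tau<h(uv)\le1$. Add the inequalities

$$
\begin{aligned}
h(abuv)+h(av)&\le h(auv)+h(abv), & h(abv)+h(b)&\le h(ab)+h(vb),\\
h(auv)+h(u)&\le h(au)+h(uv), & h(ub)&\le h(u)+h(b).
\end{aligned}
$$

This gives $h(uv\mid ab)+h(av)+h(ub)\le3$. If both $h(av)$ and $h(ub)$ exceed $\sigma$, then $2\sigma+\tau<3$.

Otherwise, by symmetry, $h(ub)\le\sigma$. Then $h(u\mid ab)>\tau$, so $h(a)<1-\tau$. If also $h(v\mid ab)>\tau$, then $h(b)<1-\tau$ and $\sigma<2-2\tau$. If not, then $h(av)>\sigma$, so both $h(v)$ and $h(b)$ exceed $\sigma-1+\tau$. Hence

$$
\tau<h(u\mid v)+h(v\mid b)\le2-h(v)-h(b)<4-2\sigma-2\tau.
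$$

In either case $2\sigma+3\tau<4$. Theorem 5(a) now gives feasibility on the stated region.

**Three-step route, lower bound.** Let $\tau<1$. If $2\sigma+3\tau<4$, choose a rational $\eta\le1/2$ with $2\eta>\tau$ and $2-3\eta>\sigma$. Give the sets $\{a\}$, $\{u\}$, $\{u,v\}$, $\{v,b\}$, $\{b\}$ coordinates of weights $1-2\eta$, $\eta$, $\eta$, $1-2\eta$, $\eta$, respectively. Every edge has rank one. Moreover $h(ab)=h(av)=2-3\eta$ and $h(u\mid ab)=2\eta$, so all four alternatives fail.

If $2\sigma+3\tau\ge4$ and $2\sigma+\tau<3$, then $\tau>1/2$. Choose a rational $\eta\in[1/3,1/2]$ with $4\eta-1>\tau$ and $2-2\eta>\sigma$. Let $a,u,v,b$ see real intervals of length $1-\eta$ starting at $0,\eta,2\eta,3\eta$, with weight given by length. Every edge again has rank one. Moreover $h(ab)=h(av)=h(ub)=2-2\eta$ and $h(uv\mid ab)=4\eta-1$, so all four alternatives fail. Theorem 5(b) completes the proof. ∎
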